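# The Class Collapse Threshold of Supervised Contrastive Learning in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervised contrastive learning (SupCL) can map all samples of a class to one vector. Lee et al. (2025) determined when this happens for global minimizers, assuming roughly one embedding dimension per training sample. We remove the assumption. For $m$ classes of equal size and any graph of within-class positive pairs, collapse is governed by an eigenvalue $\lambda$ of that graph and by the capacity $\mathrm{Cap}_d(\tau)$ of the unit sphere in $\mathbb R^d$ at temperature $\tau$. Once $d\ge C\log m$, the threshold for exact collapse is $\lambda=m/(m+\mathrm{Cap}_d(\tau))+O(m^{-1/8})$. In every dimension, the critical number of classes is $\mathrm{Cap}_d(\tau)$ up to factors depending only on $\lambda$. We also locate the threshold for all local minima, including those of mini-batch losses, when $d\gg1/\tau^2$. There it agrees with the formula of Lee et al., which can fail when $d$ is of order $1/\tau^2$. None of our error bounds depends on the number of samples.

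## 1 INTRODUCTION

Supervised contrastive learning trains an encoder by attracting samples that share a label and repelling the others (Khosla et al., 2020). Its optimal embeddings exhibit *class collapse*: each class is represented by a single vector (Graf et al., 2021), as in neural collapse (Papyan et al., 2020). Variation within a class is useful for transfer, so a self-supervised term is often mixed into the loss to preserve it (Islam et al., 2021; Chen et al., 2022).

Lee et al. (2025) found exactly how much self-supervision is needed. For $m$ classes with $n$ instances each, they computed the global minimizers in dimension $d\ge mn-1$ and derived the guideline $\tau\lesssim1/\log m$ for the temperature. In practice, $d$ is far below the number of samples and often below the number of classes. Lee et al. relate low dimensions to the Thomson problem and study them experimentally. Training also uses mini-batches and may stop at a local minimum.

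We show that the collapse threshold can be found without identifying the optimal configuration. Our results are as follows.

- In Sec. 4.2, we determine the threshold for global minimizers. It is asymptotically sharp even with exponentially many classes, and correct up to constant factors in every dimension.
- In Sec. 4.3, we obtain the critical temperature up to a factor $1+o(1)$ when $m$ and $d$ grow at arbitrary rates. For fixed $d$, it has order $m^{-2/(d-1)}$, far below $1/\log m$.
- In Sec. 5, we determine the threshold for every second-order critical point when $d\gg1/\tau^2$, for any number of classes and a general family of batch samplers.

Throughout, collapse means that the within-class variance is exactly zero.

## 2 RELATED WORK

**Optimal Embeddings in SupCL.** The closest result is Theorem 2 of Lee et al. (2025), recalled in Sec. 3. Earlier, Chen et al. (2022) exhibited non-collapsed embeddings that outperform collapsed ones for a related loss. Awasthi et al. (2022) proved collapse when positives are drawn independently from a class, and Lemma A.1 adapts their random rounding argument. Vock et al. (2026) analyze weighted contrastive losses and prove collapse for purely supervised weights when $m\le d$. Nguyen et al. (2026) study unequal class sizes. Xue et al. (2023) study collapse under the spectral loss of HaoChen et al. (2021), from whom we take the description of positive pairs by a graph.

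**More Classes than Dimensions.** For cross-entropy, Jiang et al. (2024) describe the zero-temperature limit through softmax codes, and Alcala et al. (2026) characterize these codes for $d+2\le m\le2d$. These works concern the arrangement of collapsed classes.

Our capacity is the maximum diversity of the sphere in the sense of Leinster and Roff (2021), and it corresponds to the optimal uniformity of Wang and Isola (2020). We use positive definite minorants as in Cohn and Kumar (2007). Cohn and de Courcy-Ireland (2018) used that method to show that random lattices nearly minimize the average energy of wide Gaussians in high dimension. Exact collapse requires an estimate at every sample, which Lemma A.3 provides.

**Optimization Landscapes.** Behnia and Thrampoulidis (2024) exclude spurious local minima for the purely supervised loss, with the sphere relaxed to a ball, $d>m$, and $\tau\gtrsim2/\log m$. The random tangent directions in Lemma A.4 come from work on low-rank semidefinite programming (Mei et al., 2017). We combine them with permutation symmetry to obtain exact collapse even when $m\gg d$.

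## 3 PROBLEM FORMULATION

The samples $[N]=\{1,\dots,N\}$ form $m\ge2$ classes $I_1,\dots,I_m$ of size $n\ge2$. Each augmented view counts as a sample. The embeddings are free unit vectors $u_a\in\mathbb R^d$, $d\ge2$, stacked as the rows of $U$. Write $G=UU^\top$ and $\beta=1/\tau$.

Positive pairs are weighted by a symmetric nonnegative matrix $T$ whose rows sum to one and whose entries vanish between different classes. The loss is

$$
\mathcal L(U)=\frac1N\sum_{a}\Big(\mathbb E\log\sum_{b\in B_a}e^{\beta G_{ab}}-\beta\sum_bT_{ab}G_{ab}\Big).\tag{1}
$$

Here $B_a\subseteq[N]$ is the random nonempty denominator set of anchor $a$. We require that $\sigma(B_a)$ and $B_{\sigma(a)}$ have the same law for every permutation $\sigma$ that maps classes onto classes. The *full-batch* loss has $B_a=[N]$.

**Definition 1 (Class Collapse).** Let $\mu_i$ be the mean embedding of class $i$. Its variance is
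$$v_i=\frac1n\sum_{a\in I_i}\|u_a-\mu_i\|^2=1-\|\mu_i\|^2.$$
We call $U$ *collapsed* if $v_i=0$ for every $i$.

**Definition 2 (Within-Class Eigenvalue).** Let $\lambda\in[-1,1]$ be the largest eigenvalue of $T$ on vectors that sum to zero on every class.

The loss of Lee et al. (2025), with self-supervised weight $\alpha$ and one view per instance, is the full-batch loss with $T_{aa}=\alpha$ and $T_{ab}=(1-\alpha)/(n-1)$ for distinct members of a class. Hence

$$
\lambda=\frac{\alpha n-1}{n-1}.\tag{2}
$$

With several views, $\lambda$ is the positive part of this expression, with $n$ counting instances. Their Theorem 2 says that, for $d\ge mn-1$, minimizers collapse exactly when

$$
\lambda\le\frac{m}{m-1+E},\qquad E:=e^{\beta m/(m-1)}.\tag{3}
$$

A general $T$ also allows the augmentations of different instances to overlap.

## 4 OPTIMAL EMBEDDINGS IN EVERY DIMENSION

This section concerns global minimizers of the full-batch loss. We define the capacity, state the threshold, and translate it into a temperature.

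### 4.1 Capacity of the Sphere

**Definition 3 (Capacity).** Let $\nu$ be the uniform distribution on the unit sphere, and let $u$ be any unit vector. Define

$$
\mathrm{Cap}_d(\tau)=\Big(\int e^{-\beta(1-u^\top w)}\,d\nu(w)\Big)^{-1},\qquad
\lambda_d=\frac{m}{m+\mathrm{Cap}_d(\tau)}.
$$

The capacity measures how many locations the softmax can distinguish. It increases from $1$ to $\infty$ as $\tau$ decreases. The odd moments of $u^\top w$ vanish, and its moment of order $2j$ is at most $(2j-1)!!/d^j$. Therefore

$$
\beta-\frac{\beta^2}{2d}\le\log\mathrm{Cap}_d(\tau)\le\beta.\tag{4}
$$

### 4.2 The Collapse Threshold

Our main theorem identifies $\lambda_d$ as the threshold. Its proof is in Appendix A.3.

**Theorem 1 (Sharp Threshold).** *There is an absolute constant $C$ such that the following hold for all $m,n,T,\tau$ and all $d\ge C\log m$.*

1. *If $\lambda\le\lambda_d-Cm^{-1/8}$, every global minimizer is collapsed.*
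2. *If $\lambda\ge\lambda_d+Cm^{-1/8}$, no global minimizer is collapsed.*

The threshold has a simple meaning. A collapsed class contributes one unit to the softmax denominator of its own anchors. If the other classes are spread uniformly, they contribute about $m/\mathrm{Cap}_d(\tau)$ units, so $\lambda_d$ is their share. The main step of the proof shows that an optimal embedding is uniform enough for every anchor to see nearly this share or more.

The next theorem places no condition on the dimension. It is proved in Appendix A.2.

**Theorem 2 (Every Dimension).** *The following hold for all $m,n,d,T,\tau$.*

1. *Every global minimizer is collapsed if $\lambda\le0$, or if $\lambda<1$ and*
$$m\ge\Big(2+\frac1{1-\lambda}\Big)\mathrm{Cap}_d(\tau).$$
2. *No global minimizer is collapsed if $\lambda>0$ and*
$$m\le\frac{\lambda^2}{1000}\,\mathrm{Cap}_d(\tau).$$

### 4.3 The Critical Temperature

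The constant factors in Theorem 2 have little effect on the temperature, as shown in Appendix A.2.

**Corollary 1 (Critical Temperature).** *Let $0<\lambda<1$ and $c=\max\{2+(1-\lambda)^{-1},\,1000\lambda^{-2}\}$, and suppose $m\ge c^2$. Define $\tau_\star$ and $\delta$ by*
$$
\mathrm{Cap}_d(\tau_\star)=m,\qquad \delta=2\log c\,\Big(\frac1{\log m}+\frac1{d-1}\Big).
$$
*Every global minimizer is collapsed if $\tau\ge e^{\delta}\tau_\star$, and none is collapsed if $\tau\le e^{-\delta}\tau_\star$.*

**Remark 1.** If $\log m=o(d)$, then (4) gives $\tau_\star\sim1/\log m$, which justifies the guideline of Lee et al. in this range. For fixed $d$, Laplace's method gives $\mathrm{Cap}_d(\tau)\asymp\tau^{-(d-1)/2}$ as $\tau\to0$. Hence $\tau_\star\asymp m^{-2/(d-1)}$, and the guideline does not prevent collapse when $m$ is large.

## 5 PREVENTING CLASS COLLAPSE AT EVERY LOCAL MINIMUM

We now allow every batch sampler of Sec. 3. A *second-order critical point* has zero gradient and positive semidefinite Hessian on the product of spheres. Every local minimum is such a point.

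Let $P(G)$ be the expected softmax matrix,

$$
P(G)_{ab}=\mathbb E\,\frac{\mathbf 1\{b\in B_a\}\,e^{\beta G_{ab}}}{\sum_{b'\in B_a}e^{\beta G_{ab'}}}.
$$

Let $G^\star$ equal $1$ within classes and $-1/(m-1)$ between classes. This is the Gram matrix of the collapsed simplex, which need not fit in dimension $d$. By symmetry, $P^\star=P(G^\star)$ takes a value $p_0$ on the diagonal, $p_1$ on other pairs within a class, and $p_2$ between classes. Define

$$
\lambda_\infty=p_0-p_1+Np_2,\qquad \theta=\frac{2+1/\tau}{\sqrt{d-1}}.
$$

For the full-batch loss, $\lambda_\infty$ is the threshold in (3). The following theorem is proved in Appendix A.4.

**Theorem 3 (Every Local Minimum).** *The following hold for all $m,n,d,T,\tau$ and every batch sampler of Sec. 3.*

1. *If $\lambda\le\lambda_\infty-30\theta$, every second-order critical point is collapsed. If also $d>m$, every such point is a global minimizer.*
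2. *If $\lambda\ge\lambda_\infty+30\theta$, no second-order critical point is collapsed.*

**Remark 2 (The Dimension Requirement Is Necessary).** Theorem 3 gives the threshold $\lambda_\infty+o(1)$ when $d\to\infty$ and $\tau^2d\to\infty$. Take instead $\tau=d^{-1/2}$ and $m=\lfloor e^{\sqrt d}\rfloor$, with full batches. Then $\lambda_\infty\to1/2$, while the Gaussian limit of $\sqrt d\,u^\top w$ gives $m/\mathrm{Cap}_d(\tau)\to\sqrt e$. By Theorem 1, the true threshold tends to $\sqrt e/(1+\sqrt e)\approx0.62$.

**Remark 3 (Mini-Batches).** Apply the one-view loss of Lee et al. to uniformly random batches with $\tilde n\ge2$ instances from each class. The expected loss has the form (1), with $\lambda$ as in (2) and
$$
p_0=\frac{E}{\tilde n(m-1+E)},\qquad p_1=\frac{\tilde n-1}{n-1}\,p_0,\qquad p_2=\frac1{n(m-1+E)}.
$$
The equation $\lambda=\lambda_\infty$ becomes
$$
\alpha=\frac{m-1/n+E/\tilde n}{m-1+E}.
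$$
Lee et al. matched their experiments by substituting $\tilde n$ for $n$ in the full-batch formulas. For the threshold, that substitution differs from the value above by less than $1/(\tilde n(m-1+E))$.

## 6 CONCLUSION

Class collapse is decided by comparing an eigenvalue of the positive-pair graph with the share of the softmax taken by other classes. For global minimizers, the capacity of the sphere determines this share. When $d\gg1/\tau^2$, all local minima obey the threshold of unlimited dimension.

The results assume free embeddings and equal class sizes. The constant in Theorem 1 is very large, and the margin in Theorem 3 is uninformative at $d=128$, so both should be read asymptotically. Their errors are additive and do not resolve thresholds smaller than the margin. The threshold for local minima with $d\lesssim1/\tau^2$ is not determined here.

## A PROOFS

We write $\operatorname{avg}$ for a uniform average and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The notation $a\not\sim b$ means that $a$ and $b$ lie in different classes.

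Let $\Pi$ be the projection that averages within classes. Put $H=I-\Pi$, and let $H_i$ and $T_i$ be the blocks of $H$ and $T$ on $I_i$, extended by zero. Let $Y_i$ have rows $u_a-\mu_i$ on $I_i$ and zero elsewhere. Since $T$ is symmetric and stochastic,

$$
\langle T_i,G\rangle=n(1-v_i)+\langle T,Y_iY_i^\top\rangle,\qquad
-nv_i\le\langle T,Y_iY_i^\top\rangle\le\lambda nv_i.\tag{5}
$$

### A.1 Basic Estimates

**Derivatives.** Put $P=P(G)$, $Q=(P+P^\top)/2$, and
$$
\kappa_a=\sum_b(T-Q)_{ab}G_{ab},\qquad S=Q-T+\operatorname{diag}(\kappa).
$$
The Riemannian gradient of $N\mathcal L$ is $2\beta SU$. Along a geodesic with velocities $V_a\perp u_a$,
$$
\dot G_{ab}=V_a^\top u_b+u_a^\top V_b,\qquad
\ddot G_{ab}=2V_a^\top V_b-(\|V_a\|^2+\|V_b\|^2)G_{ab}.
$$
The Hessian of log-sum-exp is a variance, which is at most the second moment. Thus a second-order critical point satisfies

$$
SU=0,\qquad \langle S,VV^\top\rangle+\frac\beta2\sum_{a,b}P_{ab}\dot G_{ab}^2\ge0.\tag{6}
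$$

For $z\in\mathbb R^N$, take $V_a=z_a(I-u_au_a^\top)\zeta$, where $\zeta$ is a standard Gaussian vector. Averaging (6) gives

$$
\sum_{a,b}S_{ab}z_az_b(d-2+G_{ab}^2)
+\frac\beta2\sum_{a,b}P_{ab}(1-G_{ab}^2)(z_a^2+z_b^2-2G_{ab}z_az_b)\ge0.\tag{7}
$$

**The full-batch loss.** From here through Appendix A.3, $B_a=[N]$. Put $x=m/\mathrm{Cap}_d(\tau)$, so that $\lambda_d=x/(1+x)$. For $a\in I_i$, define
$$
K_{ab}=e^{-\beta(1-G_{ab})},\quad
Z_a=\frac1n\sum_bK_{ab},\quad
R_a=\frac1n\sum_{b\not\sim a}K_{ab},\quad
s_a=\beta(1-u_a^\top\mu_i)\ge0.
$$
Jensen's inequality gives $e^{-s_a}+R_a\le Z_a\le1+R_a$. By (5), the shifted loss $F=\mathcal L-\log n$ satisfies

$$
\begin{aligned}
F&=\operatorname{avg}_a\log Z_a+\beta\operatorname{avg}_i\big(1-\langle T_i,G\rangle/n\big)\\
&\ge\operatorname{avg}_a\big[\log(e^{-s_a}+R_a)+(1-\lambda)s_a\big].
\end{aligned}\tag{8}
$$

For collapsed embeddings, $F=\operatorname{avg}_a\log(1+R_a)$. Placing the classes at independent uniform points and using Jensen's inequality shows that

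$$
\min F\le\log(1+x).\tag{9}
$$

**Spherical averages.** Write $\nu(h)=\int h(u^\top w)\,d\nu(w)$, and define
$$
f(t)=\frac{e^{\beta t}}{\nu(e^{\beta t})}=\sum_{j\ge0}f_jt^j,\qquad
\xi(t)=1-t+\frac{\beta(1-t^2)}{d-1}.
$$
The density of $t=u^\top w$ is proportional to $(1-t^2)^{(d-3)/2}$. Integrating the derivative of $e^{\beta t}(1-t^2)^{(d-1)/2}$ over $[-1,1]$ gives

$$
\nu(\xi f)=\nu(f)=1.\tag{10}
$$

For weights $g_a\ge0$ with mean $\bar g$, put $\Delta_j=\operatorname{avg}_ag_au_a^{\otimes j}-\bar g\int w^{\otimes j}d\nu(w)$. Expanding the squared norms gives the classical identity behind the Sidelnikov inequalities: for an entire function $h(t)=\sum_jh_jt^j$,

$$
\operatorname{avg}_{a,b}\,g_ag_bh(G_{ab})=\bar g^2\nu(h)+\sum_jh_j\|\Delta_j\|^2.\tag{11}
$$

**Lemma A.1.** *A global minimizer with $R_a/(1+R_a)>\lambda$ for every $a$ is collapsed.*

*Proof.* Convexity in $s$ gives $\log(e^{-s}+R)\ge\log(1+R)-s/(1+R)$. By (8),
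$$
F(U)\ge\operatorname{avg}_a\log(1+R_a)+\operatorname{avg}_as_a\Big(\frac{R_a}{1+R_a}-\lambda\Big).
$$
Choose $a_i\in I_i$ independently and uniformly, and move all of class $i$ to $u_{a_i}$. Given $a_i$, the mean of $\sum_{j\ne i}K_{a_ia_j}$ is $R_{a_i}$. The expected new loss is therefore at most $\operatorname{avg}_a\log(1+R_a)$. Minimality forces every $s_a$ to vanish. ∎

**Lemma A.2.** *A collapsed global minimizer satisfies $\lambda\le\operatorname{avg}_a\sum_bP_{ab}\,\xi(G_{ab})$.*

*Proof.* Since $T$ is block diagonal, $\lambda$ has a unit eigenvector $z$ that is supported on one class $I_i$ and sums to zero. On that block, $G$ equals one and $Q$ is constant. For $a\in I_i$, inequality (7) becomes
$$
(d-1)(\kappa_a-\lambda)+\beta\sum_bQ_{ab}(1-G_{ab}^2)\ge0.
$$
As $\kappa_a=1-\sum_bQ_{ab}G_{ab}$, this says $\lambda\le1+\sum_bQ_{ab}(\xi(G_{ab})-1)$.

Permuting the positions of the collapsed classes preserves the loss, so any position can be assigned to class $i$. The inequality therefore holds for every $a\in[N]$. Averaging over $a$ proves the lemma. ∎

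### A.2 The Threshold in Every Dimension

*Proof of Theorem 2(1).* The case $\lambda\le0$ follows from Lemma A.1. Otherwise, let $U$ be a global minimizer. Apply (11) with $h(t)=e^{-\beta(1-t)}$ and $g_a=1/Z_a$. Using $2g_ag_b\le g_a^2+g_b^2$, we obtain
$$
\bar g^2x/m\le\operatorname{avg}_{a,b}g_a^2K_{ab}=\bar g/m.
$$
Hence $\operatorname{avg}_a1/Z_a\le1/x$. Jensen's inequality then gives $\operatorname{avg}_a\log Z_a\ge\log x$.

Let $a_0$ minimize $Z_a$, and move all of one class $I_i$ to $u_{a_0}$. Its nonnegative alignment term in (8) becomes zero, and its new values of $Z$ are at most $1+Z_{a_0}$. For the other anchors, use $\log Z'-\log Z\le(Z'-Z)/Z$. Minimality gives
$$
0\le\log(1+Z_{a_0})-\frac1n\sum_{a\in I_i}\log Z_a
+\frac1n\sum_a\frac{K_{aa_0}}{Z_a}
-\frac1{n^2}\sum_{a\notin I_i,\ b\in I_i}\frac{K_{ab}}{Z_a}.
$$
The third term is at most one, by the choice of $a_0$. Averaged over $i$, the last sum with its factor $1/n^2$ equals $\operatorname{avg}_aR_a/Z_a\ge1-1/x$.

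Thus $\log(1+Z_{a_0})\ge\log x-1/x$, which implies $Z_{a_0}>x-2$. Every $a$ now satisfies $1+R_a\ge Z_a>1/(1-\lambda)$, and Lemma A.1 applies. ∎

*Proof of Theorem 2(2).* Suppose a global minimizer is collapsed. Let $\mathbb E_P$ denote the average over pairs with weights $P_{ab}/N$. By (9),
$$
\mathbb E_P\mathbf 1\{a\not\sim b\}=\operatorname{avg}_a\frac{R_a}{1+R_a}\le\operatorname{avg}_a\log(1+R_a)\le x.
$$

Put $y_{ab}=\beta(1-G_{ab})=\|\sqrt\beta u_a-\sqrt\beta u_b\|^2/2$, and partition $\mathbb R^d$ into unit cubes. If a cube contains $r$ of the points $\sqrt\beta u_a$, each of them has $\sum_be^{-y_{ab}}\ge re^{-d/2}$. Summing cube by cube gives, for every $b$,
$$
\sum_aP_{ab}e^{y_{ab}/2}
\le e^{d/2}\Big(1+2\sum_{j\ge0}e^{-j^2/4}\Big)^d
\le\big(\sqrt e\,(3+2\sqrt\pi)\big)^d\le e^{5d/2}.
$$
Since $y^2\le50d^2+2(y-5d)_+^2\le50d^2+6e^{(y-5d)/2}$, we get $\mathbb E_Py^2\le52d^2$.

Within a class, $\xi(G_{ab})=0$. Between classes, $\xi(G_{ab})\le2+2y_{ab}/(d-1)$. Lemma A.2 and Cauchy–Schwarz yield
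$$
\lambda\le2x+\frac{2d}{d-1}\sqrt{52x}\le31\sqrt x,
$$
where we used $x\le1$. This contradicts $x\le\lambda^2/1000$. ∎

*Proof of Corollary 1.* We have $\frac{d}{d\beta}\log\mathrm{Cap}=\nu((1-t)f)$. Combining $\xi(t)\le(1-t)(1+2\beta/(d-1))$ with (10) gives
$$
\frac{d\log\mathrm{Cap}}{d\log\beta}\ge\Big(\frac1\beta+\frac2{d-1}\Big)^{-1}.
$$
Wherever $\mathrm{Cap}\ge\sqrt m$, inequality (4) gives $\beta\ge\frac12\log m$, so this derivative is at least $(\log c)/\delta$.

Hence $\tau\le e^{-\delta}\tau_\star$ implies $\mathrm{Cap}\ge cm$. Likewise, $\tau\ge e^\delta\tau_\star$ implies $\mathrm{Cap}\le\max\{\sqrt m,m/c\}=m/c$. Apply Theorem 2. ∎

### A.3 The Sharp Threshold

Put $\ell=\log m$. All implied constants below are absolute and do not depend on $C$.

**Reductions.** We may assume that $m$ is large. For bounded $m$ and large $C$, the first hypothesis of Theorem 1 forces $\lambda\le0$, and the second cannot hold.

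If $\beta\le\ell/2$, then $x\ge\sqrt m$. The second hypothesis again cannot hold. The first gives $1-\lambda\ge m^{-1/8}$, so Theorem 2(1) applies.

If $\beta\ge2\ell$, then monotonicity of the capacity, (4), and $d\ge4\ell$ give $x\le m^{-1/2}$. The first hypothesis forces $\lambda\le0$, and the second gives $x\le\lambda^2/1000$. Theorem 2 covers both.

It remains to treat $\ell/2\le\beta\le2\ell$.

**Two polynomial minorants.** Let $k$ be the largest odd integer not exceeding $\ell/50$. Let $h$ and $\tilde h$ be the Taylor polynomials of $f$ of degrees $k$ and $k-2$. Both lie below $f$, because their degrees are odd. Since $f_j\le(2\ell)^j/j!$,

$$
\sum_{j\le k}f_j\le100^k\sum_{j\ge0}\frac{(\ell/50)^j}{j!}\le(100e)^{\ell/50}\le m^{1/8}.\tag{12}
$$

For large $m$ we have $(k-1)/2\ge\ell/200$. The moment bound preceding (4) then gives, for $C$ sufficiently large,

$$
0\le\nu(f-h)\le\nu(f-\tilde h)
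\le\sum_{j\ge\ell/200}\frac{(2\ell^2/d)^j}{j!}
\le\exp\Big(-\ell+\frac{2e^{200}\ell^2}{d}\Big)\le m^{-1/2}.\tag{13}
$$

Define
$$r_a=R_a/x=\operatorname{avg}_b f(G_{ab})\mathbf 1\{b\not\sim a\}.$$
The next lemma turns one averaged inequality into an estimate at every point of the sphere.

**Lemma A.3.** *Suppose $\operatorname{avg}_a\log r_a\le0$. For every unit vector $u$ and every polynomial $q(t)=\sum_{j\le k}q_jt^j$ with $|q_j|\le3f_j$,*
$$
\operatorname{avg}_bq(u^\top u_b)=\nu(q)+O(m^{-1/8}).
$$

*Proof.* Put $g_a=(r_a+m^{-7/8})^{-1}$. Bound $h$ by $f$ between classes and by $m^{1/8}$ within classes. Then use $2g_ag_b\le g_a^2+g_b^2$ to obtain
$$
\operatorname{avg}_{a,b}g_ag_bh(G_{ab})\le\operatorname{avg}_ag_a^2(r_a+m^{-7/8})=\bar g.
$$
By (11) and (13),

$$
(1-m^{-1/2})\bar g^2+\sum_{j\le k}f_j\|\Delta_j\|^2\le\bar g.\tag{14}
$$

In particular, $\bar g\le1+O(m^{-1/2})$.

We also have $r_a\ge e^{-2\beta}/2\ge m^{-4}/2$. Apply the inequality $\log(1+y)\le\frac y{1+y}(1+\log(1+y))$ with $y=m^{-7/8}/r_a$. It gives
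$$
-\log g_a-\log r_a=\log(1+y)\le O(\ell m^{-7/8})\,g_a.
$$
The hypothesis now implies $\operatorname{avg}_a\log g_a\ge-O(m^{-1/2})$. Jensen's inequality yields $\bar g=1+O(m^{-1/2})$, and (14) yields
$$\sum_{j\le k}f_j\|\Delta_j\|^2=O(m^{-1/2}).$$
Moreover,
$$
\operatorname{avg}_a(\sqrt{g_a}-1)^2\le\operatorname{avg}_a(g_a-1-\log g_a)=O(m^{-1/2}).
$$
By Cauchy–Schwarz, $\operatorname{avg}_a|g_a-1|=O(m^{-1/4})$.

Finally,
$$
\operatorname{avg}_bq(u^\top u_b)-\nu(q)
=\operatorname{avg}_b(1-g_b)q(u^\top u_b)+(\bar g-1)\nu(q)+\sum_{j\le k}q_j\langle u^{\otimes j},\Delta_j\rangle.
$$
By (12), $|q|\le3m^{1/8}$ on $[-1,1]$, so the first two terms are $O(m^{-1/8})$. Cauchy–Schwarz bounds the last by $O(m^{1/16-1/4})$. ∎

*Proof of Theorem 1.* The function $(s,y)\mapsto\log(e^{-s}+xe^y)$ is convex. Its tangent plane at the origin, together with (8), gives
$$
F(U)\ge\log(1+x)+(\lambda_d-\lambda)\operatorname{avg}_as_a+\lambda_d\operatorname{avg}_a\log r_a.
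$$
By (9), a global minimizer satisfies the hypothesis of Lemma A.3 if $\lambda\le\lambda_d$, and also if it is collapsed.

*Part 1.* Apply Lemma A.3 with $q=h$. By (12) and (13), every $a$ satisfies
$$
r_a\ge\operatorname{avg}_bh(G_{ab})-m^{-7/8}\ge1-O(m^{-1/8}).
$$
Hence $R_a/(1+R_a)\ge\lambda_d\min\{r_a,1\}>\lambda$ for large $C$. Lemma A.1 gives collapse.

*Part 2.* Suppose a global minimizer is collapsed. Put $\gamma=\beta/(d-1)\le1$. Then
$$3-\xi(t)=2-\gamma+t+\gamma t^2\in[0,3]\qquad(-1\le t\le1).$$
Since $k\le\beta$, we have $f_0\le\dots\le f_k$. Thus $q=(3-\xi)\tilde h$ is admissible in Lemma A.3.

We have $\xi f\le3f-q$. Also, (10) and (13) give $\nu(q)\ge2-3m^{-1/2}$. Pairs within a class contribute $O(m^{-7/8})$ to $\operatorname{avg}_bq(G_{ab})$. There is therefore a number $\delta_m=O(m^{-1/8})$ in $[0,1]$ such that, for all $a$,
$$
\operatorname{avg}_b(\xi f)(G_{ab})\mathbf 1\{b\not\sim a\}\le3r_a-2+\delta_m.
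$$

Put $e_a=1-(1+x)/(1+xr_a)$. Since $P_{ab}=xf(G_{ab})/(N(1+xr_a))$ and $\xi(1)=0$,
$$
\sum_bP_{ab}\xi(G_{ab})
\le\frac{x(3r_a-2+\delta_m)}{1+xr_a}
=(1+\delta_m)\lambda_d+\big(3-(1+\delta_m)\lambda_d\big)e_a.
$$
The coefficient of $e_a$ is positive. Moreover, $e_a\le\log\frac{1+R_a}{1+x}$, so (9) gives $\operatorname{avg}_ae_a\le0$. Lemma A.2 now yields $\lambda\le(1+\delta_m)\lambda_d$, which contradicts the hypothesis for large $C$. ∎

### A.4 The Threshold at Local Minima

Fix any batch sampler of Sec. 3 and a second-order critical point $U$. Define
$$
\rho=Np_2,\qquad
\varepsilon=\frac{\beta+3/2}{d-1},\qquad
W_a=\sum_bP_{ba},\qquad
\overline W_i=\frac1n\sum_{a\in I_i}W_a.
$$
Since $P^\star$ is stochastic, $0\le\rho\le2$ and $-1\le\lambda_\infty\le2$. Either hypothesis of Theorem 3 therefore forces $\theta\le1/10$, which we assume. Note that $\beta\varepsilon\le\theta^2$ and $\varepsilon\le\theta^2/2$.

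**Lemma A.4.** *Every matrix $X$ with $N$ rows satisfies*
$$-\langle S,XX^\top\rangle\le\varepsilon\sum_a(1+W_a)\|X_a\|^2.$$

*Proof.* The first term of (7) differs from $(d-1)z^\top Sz$ by at most
$$\sum_{a,b}(Q+T)_{ab}|z_az_b|\le\frac32\sum_a(1+W_a)z_a^2.$$
The second term is at most $\beta\sum_a(1+W_a)z_a^2$. Apply (7) to each column of $X$ and add. ∎

**A divergence.** Let $\psi(p,q)=(p-q)\log(p/q)$, with $\psi(0,0)=0$, and put $J(P,P')=\sum_{a,b}\psi(P_{ab},P'_{ab})$. The function $\psi$ is nonnegative, jointly convex, and homogeneous of degree one, hence subadditive.

Two softmax vectors $\pi,\pi'$ with logits $y,y'$ satisfy $\sum_b\psi(\pi_b,\pi'_b)=\langle\pi-\pi',y-y'\rangle$. Averaging over batches and using Jensen's inequality gives

$$
J(P(G),P(G'))\le\beta\langle P(G)-P(G'),G-G'\rangle.\tag{15}
$$

Since $\psi(p,q)\ge2(p-q)^2/(p+q)$, Cauchy–Schwarz gives, for any set $A$ of entries,

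$$
\Big(\sum_A|P-P'|\Big)^2\le\frac12J(P,P')\sum_A(P+P').\tag{16}
$$

**Lemma A.5.** *Let $\sigma$ be a random permutation that maps classes onto classes and has the same law as $\sigma^{-1}$. Put $X_a=u_{\sigma(a)}-u_a$ and $M^\sigma_{ab}=M_{\sigma(a)\sigma(b)}$ for any $N\times N$ matrix $M$. Then*
$$
\frac1{2\beta}\mathbb EJ(P,P^\sigma)\le-\mathbb E\langle S,XX^\top\rangle+\mathbb E\langle T,G-G^\sigma\rangle.
$$

*Proof.* The symmetry of the sampler gives $P(G^\sigma)=P^\sigma$. Since $\langle P^\sigma,G\rangle=\langle P,G^{\sigma^{-1}}\rangle$, inequality (15) bounds the left side by $\mathbb E\langle Q,G-G^\sigma\rangle$. The diagonal of $G-G^\sigma$ vanishes, so we may replace $Q$ by $S+T$. Finally, $SU=0$ implies $\langle S,G-G^\sigma\rangle=-\langle S,XX^\top\rangle$. ∎

The following number measures the resistance of class $i$ to spreading:
$$
\eta_i=\frac{\langle S+T,H_i\rangle}{n-1}.
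$$

**Lemma A.6 (Exact Collapse).** *If $\eta_i>\lambda+\varepsilon(1+3\overline W_i)$, then $v_i=0$.*

*Proof.* Let $\sigma$ permute $I_i$ uniformly and fix the other samples. The permuted rows of $Y_i$ have mean zero and expected Gram matrix $\frac{nv_i}{n-1}H_i$. Hence
$$
\mathbb EXX^\top=Y_iY_i^\top+\frac{nv_i}{n-1}H_i,\qquad
\mathbb E\langle T,G-G^\sigma\rangle=\Big\langle T,Y_iY_i^\top-\frac{nv_i}{n-1}H_i\Big\rangle.
$$
Let $A=\{a\in I_i:W_a>3\overline W_i\}$. Lemmas A.4 and A.5, together with (5) and $\|u_a-\mu_i\|\le2$, give
$$
\frac1{2\beta}\mathbb EJ(P,P^\sigma)
\le\big(\lambda-\eta_i+\varepsilon(1+3\overline W_i)\big)nv_i+4\varepsilon\sum_{a\in A}W_a.
$$
On the other hand, subadditivity within each column and Jensen's inequality give
$$
\mathbb EJ(P,P^\sigma)\ge\sum_{a\in I_i}\psi(W_a,\overline W_i)\ge\frac23\sum_{a\in A}W_a.
$$
Since $4\varepsilon\le1/(3\beta)$, the sum over $A$ is absorbed by the left side. The coefficient of $v_i$ is negative, so $v_i=0$. ∎

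We next compare $\eta_i$ with $\lambda_\infty$. Let $\bar u=\operatorname{avg}_au_a$, $\bar v=\operatorname{avg}_iv_i$, and
$$
D_i=\frac1{2n}\sum_{a\in I_i}\sum_b\big(|P_{ab}-P^\star_{ab}|+|P_{ba}-P^\star_{ba}|\big).
$$
The columns of $P^\star$ sum to one, so $\overline W_i\le1+2D_i$.

**Lemma A.7.** *We have*

$$
\frac{J(P,P^\star)}{\beta N}+(\lambda_\infty-\lambda)\bar v+\rho\|\bar u\|^2\le2\varepsilon,\tag{17}
$$

$$
|\eta_i-\lambda_\infty|\le2D_i+3v_i+\rho\|\bar u\|.\tag{18}
$$

*Proof.* The three values of $P^\star$ give
$$P^\star=(p_0-p_1)H+(1-\rho)\Pi+\rho\mathbf 1\mathbf 1^\top/N.$$
Set
$$
S^\star=P^\star-T+\rho I=\lambda_\infty H-(T-\Pi)+\rho\mathbf 1\mathbf 1^\top/N.
$$
Then $S^\star G^\star=0$, and (5) gives $\langle S^\star,G\rangle\ge N(\lambda_\infty-\lambda)\bar v+N\rho\|\bar u\|^2$. By (15),
$$
J(P,P^\star)/\beta\le\langle S-S^\star,G-G^\star\rangle=-\langle S,G^\star\rangle-\langle S^\star,G\rangle.
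$$
Applying Lemma A.4 to a factor of $G^\star$, and using $\sum_aW_a=N$, gives $-\langle S,G^\star\rangle\le2\varepsilon N$. This proves (17).

For (18), write
$$
\eta_i=\frac{\langle Q,H_i\rangle}{n-1}+\frac{\langle T_i,G\rangle}n-\frac1n\sum_{a\in I_i}\sum_bQ_{ab}G_{ab}.
$$
The entries of $H_i/(n-1)$ have absolute value at most $1/n$. Replacing $Q$ by $P^\star$ therefore changes the right side by at most $2D_i$. After the replacement it equals
$$
\lambda_\infty(1-v_i)+\langle T,Y_iY_i^\top\rangle/n-\rho\mu_i^\top\bar u.
$$
Now use (5) and $|\lambda_\infty|\le2$. ∎

Inequality (17) controls a typical class. The last lemma transfers that control to every class.

**Lemma A.8.** *Suppose $v_j=0$ and $i\ne j$. Let $\sigma$ be the involution that exchanges $I_i$ and $I_j$ through a uniformly random bijection. With $\omega=2+\overline W_i+\overline W_j$,*
$$
\frac1{2\beta}\mathbb EJ(P,P^\sigma)+(\eta_j-\lambda)nv_i\le4\varepsilon n\omega.
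$$

*Proof.* In Lemma A.5, the mean $\overline X=\mathbb EX$ has rows $\mu_j-u_a$ on $I_i$ and $\mu_i-\mu_j$ on $I_j$. The remainder is a randomly permuted copy of $Y_i$, placed on $I_j$. With (5), this gives
$$
\mathbb EXX^\top=\overline X\,\overline X^\top+\frac{nv_i}{n-1}H_j,\qquad
\mathbb E\langle T,G-G^\sigma\rangle=\Big\langle T,Y_iY_i^\top-\frac{nv_i}{n-1}H_j\Big\rangle.
$$
The rows of $\overline X$ have norm at most two, so Lemma A.4 gives $-\langle S,\overline X\,\overline X^\top\rangle\le4\varepsilon n\omega$. Substitute into Lemma A.5 and use (5). ∎

*Proof of Theorem 3.* We treat two cases together: (a) $\lambda\le\lambda_\infty-30\theta$, and (b) $U$ is collapsed.

*Step 1: one good class.* In both cases, all terms on the left of (17) are nonnegative. With (16), this gives
$$
\operatorname{avg}_iD_i\le\sqrt2\,\theta,\qquad
\rho\|\bar u\|\le\sqrt2\,\theta,\qquad
\bar v\le\theta/30.
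$$
Some class $j$ therefore has $2D_j+3v_j\le3\theta$, and (18) gives $|\eta_j-\lambda_\infty|\le5\theta$. In case (a), $\eta_j-\lambda\ge25\theta$ and $\overline W_j\le1.3$, so Lemma A.6 gives $v_j=0$. In case (b), $v_j=0$ by assumption.

*Step 2: every class.* Apply Lemma A.8 to any $i\ne j$. In both cases $(\eta_j-\lambda)v_i\ge0$, so some exchange $\sigma$ satisfies $J(P,P^\sigma)\le8\theta^2n\omega$.

The matrix $P+P^\sigma$ has mass $2n$ in the rows indexed by $I_i$, and mass $n(\omega-2)$ in the columns indexed by $I_i$. Apply (16) to these two sets. Since $(P^\star)^\sigma=P^\star$, the triangle inequality gives
$$
D_i\le D_j+\frac{\sqrt{n\omega J(P,P^\sigma)}}{2n}\le D_j+\sqrt2\,\theta\omega.
$$
It follows that
$$
\omega\le4+2D_i+2D_j\le4+6\theta+2\sqrt2\,\theta\omega.
$$
As $\theta\le1/10$, we obtain $\omega\le7$, $\overline W_i\le5$, and $D_i\le12\theta$.

In case (a), Lemma A.8 also gives $v_i\le28\varepsilon/(25\theta)\le\theta$. In case (b), $v_i=0$. Thus every class, including $j$, satisfies

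$$
|\eta_i-\lambda_\infty|\le29\theta,\qquad \varepsilon(1+3\overline W_i)\le8\theta^2<\theta.\tag{19}
$$

*Step 3: the two conclusions.* In case (a), (19) and Lemma A.6 show that every class is collapsed.

In case (b), take a unit eigenvector $z$ for $\lambda$ in the range of some $H_i$. The block of $S+T$ on $I_i$ is invariant under permutations of $I_i$, so $z^\top(S+T)z=\eta_i$. Also $W_a=\overline W_i$ on that class. Lemma A.4 and (19) give
$$
\lambda\le\eta_i+\varepsilon(1+\overline W_i)<\lambda_\infty+30\theta.
$$
This proves part 2.

*Step 4: global optimality.* If $d>m$, we finish with the standard rank-deficiency argument (Journée et al., 2010). For collapsed $U$, choose a unit vector $e$ orthogonal to all its rows. The velocities $V_a=z_ae$ have $\dot G=0$, so (6) gives $S\succeq0$. The loss is convex in $G$. Hence any embedding $U'$ with Gram matrix $G'$ satisfies
$$
N\big(\mathcal L(U')-\mathcal L(U)\big)\ge\beta\langle Q-T,G'-G\rangle=\beta\langle S,G'\rangle\ge0.\qquad∎
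$$
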